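# Escaping saddle points in federated learning via adaptive perturbation: second-order rates under Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Keywords:** Federated learning; Adaptive perturbation; Saddle points; Convergence performance

## Abstract

In adaptive perturbation, each client of a federated learning (FL) system masks its model update with direction-filtered spherical noise whose norm is $c$ times the norm of the update. For non-convex losses, Liu et al. state an $\mathcal O(1/\sqrt T)$ rate for the squared gradient norm after $T$ rounds. This guarantee allows training to end at a saddle point, and the standard escape rates do not apply because the noise vanishes with the update. We prove a faster rate to a stronger target for the same scheme, with the noise applied to the whole update.

We assume that every mini-batch loss has a Lipschitz gradient and Hessian and a gradient norm of at most $\beta\|\nabla F\|+\sigma$, where the global loss $F$ is bounded below. We also assume that the initial gradient norm exceeds $\epsilon$ and that the model dimension is even and at least logarithmic in the problem parameters. For every $c>0$ and a suitable constant learning rate, the scheme then produces, with high probability, an averaged model that is $\epsilon$-second-order stationary within $\tilde{\mathcal O}(\epsilon^{-2}+\sigma\epsilon^{-3}+\sigma^2\epsilon^{-7/2})$ rounds. The squared gradient norm thus decays as $\tilde{\mathcal O}(T^{-4/7})$, and as $\tilde{\mathcal O}(1/T)$ when $\sigma=0$. Local steps, non-identical clients and uniform client sampling are allowed. If in addition $\sigma=0$ and $F$ has the strict saddle property, the models converge linearly to an exact local minimizer while the noise stays on.

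## 1. Introduction

Federated learning (FL) lets Internet of Things devices train a shared model while their data stay local [2]. The updates they upload can still reveal those data [3]. The usual defense clips each update and adds noise of fixed variance [4], which costs accuracy.

Liu, Hu, Xu, Shu and Nguyen [1] proposed adaptive perturbation as a lightweight alternative. A client draws a random direction, scales it to $c$ times the norm of its update, and redraws it if the perturbed update turns too far from the true one. Their main claim is that this noise preserves the accuracy and convergence rate of regular FL. For non-convex losses, their Theorem 3 and Remark 4 state the rate $\mathcal O(1/\sqrt T)$. This corresponds to $\mathcal O(\epsilon^{-4})$ rounds for a gradient of norm $\epsilon$.

A small gradient does not distinguish a minimum from a saddle point. Gradient descent can need exponential time to pass a sequence of saddles, even from a random start [5]. Noise is the standard remedy, but the standard rates require a *noise floor*, meaning noise of a guaranteed size near the saddle [6–11]. Adaptive perturbation has no such floor. When the local updates shrink on the approach to a saddle, the noise shrinks with them.

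In this work we show that, under the assumptions of Section 5, the floor is unnecessary. Our **contribution** has three parts.

- We prove that the scheme of [1] reaches an $\epsilon$-second-order stationary point in $\tilde{\mathcal O}(\epsilon^{-7/2})$ rounds, and in $\tilde{\mathcal O}(\epsilon^{-2})$ rounds under strong growth (Theorem 2). The result needs Lipschitz mini-batch gradients and Hessians, an affine growth bound, a non-stationary start, and an even dimension of at least logarithmic size. With $K$ participants, the $\epsilon^{-7/2}$ term is at most proportional to $(1+c)^2/K$. The dimension and $1/c$ enter only through logarithms.
- Under the same conditions, together with strong growth and the strict saddle property, we prove linear convergence to an exact local minimizer (Theorem 3). This gives a form of the lossless-accuracy claim of [1] for a class of non-convex losses.
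- We identify two limits of the scheme (Theorem 4). Escape can fail without the noise, or when each layer's noise is scaled by that layer's own update. Without filtering, a slowdown by the factor $1+c^2/K$ is unavoidable in mean square.

Section 2 reviews FL and earlier work, and Section 3 states the goals. Section 4 describes the scheme and the ideas of the proof. Section 5 gives the results, and Section 6 concludes. All proofs are in the appendices.

We use the following **notation**:

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal B(x,r)$ is a closed ball.
- $m$ is the model dimension, $N$ the number of clients, and $t$ the number of local steps.
- $w_n$ is the global model after $n$ rounds.
- $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The symbol $\tilde{\mathcal O}$ also hides logarithms.

## 2. Preliminary and related work

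### 2.1. Federated learning

Client $k$ holds a finite dataset. Its loss $F_k$ is the mean of its mini-batch losses $f_k(\cdot;\xi)$. As in the analysis of [1], clients have equal weights, so the global loss is $F=\frac1N\sum_kF_k$.

In round $n$ of FedAvg [2], the server sends $w_n$ to a set $S_n$ of clients. Each of them starts from $w_k^0=w_n$ and computes

$$w_k^{\tau+1}=w_k^\tau-\eta\nabla f_k(w_k^\tau;\xi_k^\tau),\qquad 0\le\tau<t. \tag{1}$$

The server adds the mean of the updates $\Delta w_k=w_k^t-w_n$ to its model.

### 2.2. Noise proportional to the update

Centered noise proportional to the update satisfies the same moment conditions as unbiased compression. For that class, non-convex FL has first-order rates of order $1/\sqrt T$ [12,13], and optimal rates are known for strongly convex losses with exact gradients [14]. Glasgow et al. [15] use a Lipschitz Hessian to reduce the client-drift term of FedAvg, but their leading term is still $1/\sqrt T$. The moment conditions alone cannot imply escape from saddles, since zero noise satisfies them. Hendrikx et al. [16] study the privacy of a related mechanism.

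### 2.3. Escaping saddle points

**Centralized methods.** Ge et al. [17] and Jin et al. [6,7] proved escape rates using injected isotropic noise. Daneshmand et al. [18] assume instead a lower bound on the stochastic gradient along negative curvature. The two results closest to ours are those of Fang et al. [8] and Roy et al. [9]. The first gives $\tilde{\mathcal O}(\epsilon^{-7/2})$ for SGD whose noise is dispersed at a fixed scale. The second gives $\tilde{\mathcal O}(\epsilon^{-2})$ under strong growth, with Gaussian noise of fixed variance added.

Ren et al. [19] analyze two-point estimators, whose error is multiplicative, but they also add an isotropic perturbation. Qiu et al. [20] prove saddle avoidance beyond the usual excitation condition. Avoidance by itself does not bound the escape time.

**Federated methods.** Vlaski et al. [10] give a polynomial bound for FedAvg when the gradient noise persists at saddles. Chen et al. [11] obtain $\tilde{\mathcal O}(\epsilon^{-4})$ with error feedback and added Gaussian noise. Variance reduction [21–23] can give a better dependence on $\epsilon$ than ours, but it changes the algorithm and uses separate escape steps. We know of no published second-order rate for FedAvg whose noise may vanish with the update.

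**Table 1.** Closest guarantees, up to logarithms. The assumptions differ between rows; see Remark 3.

| Work | Method | Noise used for escape | Stationarity | Rounds |
|---|---|---|---|---|
| [1] | FedAvg, adaptive perturbation | – | first order | $\epsilon^{-4}$ |
| [10] | FedAvg | persistent at saddles | second order | polynomial |
| [11] | distributed SGD | fixed variance | second order | $\epsilon^{-4}$ |
| [8] | centralized SGD | fixed scale | second order | $\epsilon^{-7/2}$ |
| [9] | centralized SGD, strong growth | fixed variance | second order | $\epsilon^{-2}$ |
| Theorem 2 | FedAvg, adaptive perturbation | proportional to the update | second order | $\epsilon^{-7/2}$; $\epsilon^{-2}$ under strong growth |

## 3. Problem setup

### 3.1. Threat model

The noise in [1] is aimed at an honest-but-curious server and at eavesdroppers. Neither adversary alters messages, so all parties follow the protocol in our analysis. We study convergence only and claim no new privacy guarantee.

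### 3.2. Design goals

- **Utility.** For a loss with a $\rho$-Lipschitz Hessian, training should reach an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP). This is a point $w$ with
$$\|\nabla F(w)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2F(w))\ge-\sqrt{\rho\epsilon}.$$
- **Dropout-resilience.** The number of participants may vary between rounds, provided it is at least $K$.
- **Efficiency.** Clients should need no extra messages, stored state or curvature computations.

## 4. Our approach

### 4.1. Overview

We leave the scheme unchanged. From Jin et al. [6,7] we take the idea of coupling two runs to show that few starting points stay near a saddle. From Fang et al. [8] we take the idea of dividing a run at its exits from small balls and averaging the models inside a ball. Four further observations make these ideas work for adaptive perturbation.

1. The filtered noise has the same law as a random *linear* map of the update. Two runs can therefore share their noise even when their updates differ.
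2. A run cannot arrive at a saddle without moving. The noise in its last non-negligible step already suffices for escape, however small the later noise becomes.
3. A growth bound on the mini-batch gradients forces a similar bound on their Hessians. This controls both the noise and the client drift in the coupling, with no separate assumption of Hessian similarity.
4. An exact identity for noisy descent on an indefinite quadratic shows that the noise raises the loss once per ball, rather than once per round. This gives the exponent $7/2$.

### 4.2. The additive noise scheme

We follow Section 4.2 of [1] and treat the update as a single vector, as the theorems there do.

> **Algorithm 1.** FedAvg with adaptive perturbation [1].
>
> **Input:** $w_0$, learning rate $\eta$, local steps $t$, noise scale $c>0$, angle $\theta\in(0,\pi]$.
>
> For $n=0,1,\dots$:
> 1. Each client $k\in S_n$ computes $\Delta w_k$ by (1).
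> 2. It sets $r_k=c\|\Delta w_k\|u_k$, with $u_k$ uniform on the unit sphere. It redraws $u_k$ until the angle between $\Delta w_k$ and $\Delta w_k+r_k$ is at most $\theta$. If $\Delta w_k=0$, then $r_k=0$.
> 3. The server sets $w_{n+1}=w_n+|S_n|^{-1}\sum_{k\in S_n}(\Delta w_k+r_k)$.

Let $p>0$ be the probability that a draw is accepted. Let $\alpha$ be the cosine between an accepted $u_k$ and $\Delta w_k$. By rotational symmetry, $p$ and the law of $\alpha$ depend only on $(m,c,\theta)$. Define

$$a=c\,\mathbb E\alpha,\qquad h=(1+a)\eta t,\qquad V=\frac{(1+c)^2}{(1+a)^2K}. \tag{2}$$

Here $h$ is the effective step size of a round, and $V$ measures the noise left after aggregation.

## 5. Theoretical analysis of our approach

### 5.1. Assumptions

Below, $f$ denotes any mini-batch loss of any client.

**Assumption 1.** Every $f$ is twice differentiable, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz. The global loss is bounded below.

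**Assumption 2.** There are $\beta\ge1$ and $\sigma\ge0$ such that, for all $f$ and $w$,

$$\|\nabla f(w)\|\le\beta\|\nabla F(w)\|+\sigma. \tag{3}$$

**Assumption 3.** The set $S_n$ is uniform among the subsets of a prescribed size $K_n\in[K,N]$. Mini-batches are unbiased, that is, $\mathbb E_\xi f_k(\cdot;\xi)=F_k$. All draws are independent.

Gradients bounded by $G$ satisfy (3) with $\beta=1$ and $\sigma=G$. So do gradients that lie within $G$ of $\nabla F$. The case $\sigma=0$ is *strong growth*, in which all updates and all noise vanish at every stationary point of $F$.

### 5.2. Convergence analysis

We first describe the law of a perturbed update.

**Theorem 1.** *Let $m$ be even. Then $0\le a\le c$, and there is a random matrix $Z$ with $\mathbb EZ=I$ and $\|Z\|\le\sqrt{KV}$ such that, for every update $v$, the perturbed update $v+r$ has the law of $(1+a)Zv$.*

**Proof.** See Appendix A.

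**Remark 1.** The filter biases the noise along the update. The bias lengthens the effective step by the factor $1+a$ and divides $V$ by $(1+a)^2$.

**The non-convex case.** Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $C_0$ be a sufficiently large absolute constant, and put

$$\gamma=\sqrt{\rho\epsilon},\qquad \Delta=\max\{F(w_0)-\inf F,\ \epsilon^2/\gamma\},$$

$$\iota=C_0\log\Pi,\qquad \Pi=\frac{mN\beta\,(2+c+1/c)(1+\sigma/\epsilon)\,L\Delta}{\epsilon^2\,p\,\delta}.$$

Choose the learning rate $\eta$ so that

$$\frac1h=\iota^{11}\left[(1+V)\beta L\Big(\beta+\frac\sigma\epsilon\Big)+\frac{V\gamma\sigma^2}{\epsilon^2}\right]. \tag{4}$$

Finally, set

$$\ell=\Big\lfloor\frac1{4hL}\Big\rfloor,\qquad W=\ell\Big\lceil\frac{\iota^2}{\gamma h\ell}\Big\rceil,\qquad M=\Big\lceil\frac{\iota^9\gamma\Delta}{\epsilon^2}\Big\rceil,\qquad T=MW. \tag{5}$$

Divide $w_0,\dots,w_{T-1}$ into $M$ consecutive *blocks* of $W$ models each.

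**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\epsilon\le L^2/\rho$, that $\|\nabla F(w_0)\|>\epsilon$, and that $m$ is even with $m\ge2\iota$. Then*

$$T\le4\iota^{22}\Delta\left[\frac{(1+V)\beta^2L}{\epsilon^2}+\frac{(1+V)\beta L\sigma}{\epsilon^3}+\frac{V\sqrt\rho\,\sigma^2}{\epsilon^{7/2}}\right], \tag{6}$$

*and the following holds for Algorithm 1 with probability at least $1-\delta$. At least nine tenths of the block averages are $\epsilon$-SOSPs. If $\sigma=0$, so are at least nine tenths of the models $w_0,\dots,w_{T-1}$.*

**Proof.** See Appendix B.

**Remark 2.** When the last term of (6) dominates, the squared gradient norm is

$$\tilde{\mathcal O}\left(\Big(\frac{\sqrt\rho\,\Delta(1+c)^2\sigma^2}{KT}\Big)^{4/7}\right).$$

When $\sigma=0$, it is $\tilde{\mathcal O}((1+V)\beta^2L\Delta/T)$. Both rates are faster than the $\mathcal O(1/\sqrt T)$ of [1], and both come with a curvature guarantee. Every $c\le\sqrt K$ gives $V\le4$. The bound holds for every $t$, but it does not improve as $t$ grows. We have not optimized the powers of $\iota$.

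**Remark 3.** Compared with [1], we drop bounded gradients and add smoothness of the mini-batch losses up to a Lipschitz Hessian. Our growth bound must also hold for every mini-batch, whereas the bound in [1] is in mean square. Compared with [8,9], we remove the noise floor and allow local steps, but those papers need a Lipschitz Hessian only for $F$.

Some condition on $w_0$ is necessary, because under strong growth a run started at a saddle never moves. The conditions on $m$ in Theorem 2 can be met by appending unused coordinates to the model.

**The strict saddle case.** The next result covers losses whose nearly stationary points are either clearly unstable or locally strongly convex. Strongly convex losses have this property.

**Theorem 3.** *In the setting of Theorem 2, let $\sigma=0$. Suppose that, for some $\mu>0$, we have $\epsilon\le\sqrt\delta\,\mu^2/(12\rho)$ and*

$$\|\nabla F(w)\|\le\epsilon\quad\Longrightarrow\quad|\lambda_{\min}(\nabla^2F(w))|\ge\mu .$$

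*Continue Algorithm 1 beyond round $T$ with the same parameters. With probability at least $1-2\delta$, there is a strict local minimizer $w^*$ such that*

$$\|w_n-w^*\|^2\le\frac{8\epsilon^2}{\mu^2\delta}\Big(1-\frac{\mu}{2\iota^{11}(1+V)\beta^2L}\Big)^{n-T}\qquad\text{for all }n\ge T. \tag{7}$$

**Proof.** See Appendix C.

**Remark 4.** At a constant learning rate, persistent noise of fixed variance prevents convergence to a point. Jin et al. [6] obtain local linear convergence by switching the noise off in a second phase. In Theorem 3, every message keeps the same ratio $c$ of noise to update throughout training.

**Limits of the scheme.** In the last theorem, every mini-batch loss equals $F$, so $\beta=1$ and $\sigma=0$.

**Theorem 4.**

*(a) Let $F(x,z)=\frac12\|x\|^2+\cos z$, so that $L=\rho=1$, and start at $(x_0,0)$. Suppose that no noise is added, or that $z$ is a separate layer whose noise is proportional to its own update. Then, for $\epsilon<1$, no model and no average of models is an $\epsilon$-SOSP.*

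*(b) Let $F(w)=\frac L2\|w\|^2$, $\theta=\pi$ and $K_n=K$. For all $\eta$ and $t$,*

$$\mathbb E\|w_n\|^2\ge\Big(1-\frac1{1+c^2/K}\Big)^n\|w_0\|^2.$$

**Proof.** See Appendix D.

**Remark 5.** Part (a) shows that regular FedAvg does not satisfy Theorem 2. It also matters for layerwise implementations such as the one described in [1]. Part (b) shows that, without filtering, the largest noise scale that preserves the mean-square linear rate up to a constant is of order $\sqrt K$ on this example. The scale $c\approx K$ suggested in [1] loses a factor of order $K$ there.

## 6. Conclusion and future work

Under Assumptions 1–3 and the stated conditions on the start and the dimension, adaptive perturbation gives FedAvg a second-order guarantee in $\tilde{\mathcal O}(\epsilon^{-7/2})$ rounds. Strong growth reduces this to $\tilde{\mathcal O}(\epsilon^{-2})$ and, for strict saddle losses, gives linear convergence to an exact local minimizer. Two natural next steps are to replace (3) by a moment condition and to find when more local steps reduce the number of rounds.

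## Appendix A. Proof of Theorem 1

Fix $v\ne0$ and write $u=\alpha v/\|v\|+\sqrt{1-\alpha^2}\,u^\perp$. Before filtering, $\alpha$ is symmetric, and $u^\perp$ is independent of $\alpha$ and uniform on the unit sphere of $v^\perp$. The angle between $v$ and $v+r$ has cotangent

$$\frac{1+c\alpha}{c\sqrt{1-\alpha^2}}.$$

Acceptance therefore depends only on $\alpha$, and $u^\perp$ remains independent and uniform. If $\alpha>0$ and $-\alpha$ is accepted, then so is $\alpha$. Hence $0\le a\le c$.

Since $m$ is even, there is a matrix $J_0$ that is both orthogonal and skew-symmetric. Let $J=OJ_0O^\top$, where $O$ is a Haar orthogonal matrix independent of $\alpha$. Then $Jv\perp v$ and $\|Jv\|=\|v\|$. The law of $Jv$ is invariant under the orthogonal maps that fix $v$. So $Jv$ has the law of $\|v\|u^\perp$, and $\mathbb EJ=0$. Put

$$Z=\frac{(1+c\alpha)I+c\sqrt{1-\alpha^2}\,J}{1+a}.$$

Then $(1+a)Zv$ has the required law and $\mathbb EZ=I$. Also $\|Z\|^2=(1+2c\alpha+c^2)/(1+a)^2\le KV$. □

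## Appendix B. Proof of Theorem 2

### B.1. Parameters

No implicit constant below depends on $C_0$, which is chosen last. Since $\iota\ge C_0$, a quantity that is $\lesssim1/\iota$ is smaller than any absolute constant we need.

Call a quantity *moderate* if it is at most $(\iota\Pi)^C$ for an absolute $C$. A moderate quantity is at most $e^{\iota/10}$. Because $1\le L/\gamma\le L\Delta/\epsilon^2$, both $L/\gamma$ and $T$ are moderate. The bound (6) follows from $hW\le2\iota^2/\gamma$ and $M\le2\iota^9\gamma\Delta/\epsilon^2$.

Write $G_n=\|\nabla F(w_n)\|$ and define

$$A=(1+V)\beta^2,\qquad R=\frac{\gamma}{\rho\iota^3}=\frac{\epsilon}{\gamma\iota^3},\qquad \Phi=\frac{R^2}{hW},\qquad \nu=\iota\big(hL+\sqrt{\iota hLV}\big)\sigma .$$

From (4) and (5),

$$hLA\le\iota^{-11},\qquad hL(1+V)\beta\sigma\le\iota^{-11}\epsilon,\qquad hV\sigma^2\le\iota^{-11}\epsilon^2/\gamma, \tag{B.1}$$

$$\frac1{8L}\le h\ell\le\frac1{4L},\qquad \rho RhW\lesssim\frac1\iota,\qquad \Phi\asymp\frac{\epsilon^2}{\gamma\iota^8}\asymp\frac{hW\epsilon^2}{\iota^{10}},\qquad \Delta\lesssim\frac{M\Phi}\iota. \tag{B.2}$$

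Using (B.1), $\gamma\le L$ and $AV\le(1+V)^2\beta^2$, we also get

$$\nu\lesssim LR/\iota,\qquad hLA\nu^2\lesssim\iota^{-19}\epsilon^2. \tag{B.3}$$

### B.2. Concentration and a single round

The first lemma combines the hyperbolic-cosine argument of Pinelis [24] with the method of mixtures [25].

**Lemma 1.** *Let $D_j$ be martingale differences in a Euclidean space with predictable bounds $\|D_j\|\le a_j$. Put $U_n=\sum_{j\le n}a_j^2$ and fix $U_*>0$. With probability at least $1-e^{-\iota}$, every $n$ with $U_n\le e^\iota U_*$ satisfies*

$$\Big\|\sum_{j\le n}D_j\Big\|^2\le4\iota(U_n+U_*).$$

**Proof.** Let $X_n=\sum_{j\le n}D_j$. Then

$$\|X_n\|^2\le\|X_{n-1}\|^2+a_n^2+2\langle X_{n-1},D_n\rangle .$$

The right side lies between $(\|X_{n-1}\|-a_n)^2$ and $(\|X_{n-1}\|+a_n)^2$, and its conditional mean is their midpoint. The function $x\mapsto\cosh(\lambda\sqrt x)$ is increasing and convex. So the conditional mean of $\cosh(\lambda\|X_n\|)$ is at most $\cosh(\lambda\|X_{n-1}\|)\cosh(\lambda a_n)$.

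It follows that $\cosh(\lambda\|X_n\|)e^{-\lambda^2U_n/2}$ is a supermartingale. Averaging over $\lambda\sim\mathcal N(0,1/U_*)$ gives the supermartingale

$$\sqrt{\frac{U_*}{U_n+U_*}}\,\exp\frac{\|X_n\|^2}{2(U_n+U_*)} .$$

By Ville's inequality, it stays below $e^\iota$ with probability at least $1-e^{-\iota}$. Taking logarithms proves the claim. □

Say that a vector $\zeta$ produced in a round has *scale* $v$ if it is a finite sum of martingale differences whose norm bounds have squares summing to at most $v^2$. Both $v$ and these bounds must be known at the start of the round.

Lemma 1 applies to $\sum_iP_i\zeta_i$ for predictable linear maps $P_i$, with $U_n\le\sum_i\|P_i\|^2v_i^2$. We apply it conditionally on the past, so $U_*$ may depend on the history before the first term. For a single round it gives $\|\zeta\|^2\lesssim\iota v^2$.

By Theorem 1 we may generate the run as

$$w_{n+1}=w_n-\frac h{K_n}\sum_{k\in S_n}Z_kg_k,\qquad g_k=\frac1t\sum_{\tau<t}\nabla f_k(w_k^\tau;\xi_k^\tau), \tag{B.4}$$

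with fresh independent copies $Z_k$ of $Z$.

**Lemma 2.** *Suppose each client $k$ would produce, from its own fresh mini-batches, a vector $y_k$ with $\|y_k\|\le B$, where $B$ is known at the start of the round. Then $K_n^{-1}\sum_{k\in S_n}Z_ky_k$ has conditional mean $N^{-1}\sum_k\mathbb Ey_k$, and its deviation from this mean has scale $4\sqrt VB$.*

**Proof.** Reveal the selected clients $k_1,k_2,\dots$ and their outputs one at a time, as is standard for sampling without replacement [26]. Let $\bar y_j$ be the mean of $\mathbb Ey_k$ over the clients not among the first $j$. The $j$th Doob increment of the sum is

$$Z_{k_j}y_{k_j}-\bar y_{j-1}+\frac{K_n-j}{N-j}\big(\bar y_{j-1}-\mathbb E[y_{k_j}\mid k_j]\big),$$

where the last term is absent for $j=K_n$. Its norm is at most $4\sqrt{KV}B$, since $KV\ge1$. After division by $K_n$, the squared bounds sum to $16KVB^2/K_n\le16VB^2$. □

Put $B_n=\beta G_n+\sigma$. Since $\eta t\le h$, induction on $\tau$ gives

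$$\|w_k^\tau-w_n\|\le2hB_n,\qquad\|\nabla f_k(w_k^\tau;\xi_k^\tau)\|\le B_n+2hLB_n\le2B_n. \tag{B.5}$$

Compare each local gradient with its value at $w_n$ and apply Lemma 2. This gives

$$w_{n+1}=w_n-h\big(\nabla F(w_n)+b_n+\zeta_n\big), \tag{B.6}$$

where $\|b_n\|\le2hLB_n$ and $\zeta_n$ has scale $8\sqrt VB_n$.

Sections B.3 and B.4 apply Lemma 1 at most three times for each pair of starting and ending rounds. We work there on the event that all these applications succeed. Its complement has probability $\lesssim T^2e^{-\iota}$.

### B.3. Short stretches of the run

Divide the rounds into consecutive *epochs* of length $\ell$. Each block consists of whole epochs.

**Lemma 3.** *For an epoch starting at $n$, put $\hat G=\max\{G_n,\nu\}$. Then*

$$\|w_i-w_n\|\le\frac{\hat G}{2L}\quad(n\le i\le n+\ell),\qquad F(w_{n+\ell})-F(w_n)\le-\frac{h\ell}4(G_n^2-\nu^2).$$

**Proof.** If $\hat G=0$, the run does not move. Otherwise apply Lemma 1 with $U_*=V\ell(\beta\hat G+\sigma)^2$.

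Suppose the distance bound holds for $n\le i<j$, where $j\le n+\ell$. Then $\|\nabla F(w_i)-\nabla F(w_n)\|\le\hat G/2$ for these $i$. By (B.1) and the definition of $\nu$,

$$\Big\|\sum_{i=n}^{j-1}(b_i+\zeta_i)\Big\|\lesssim\ell\big(hL+\sqrt{\iota hLV}\big)(\beta\hat G+\sigma)\lesssim\frac{\ell\hat G}\iota .$$

This is at most $\ell\hat G/10$. Hence $\|w_j-w_n\|\le1.6\,h\ell\hat G\le\hat G/(2L)$, which closes the induction.

For $j=n+\ell$, the same estimates give $w_j-w_n=-h\ell(\nabla F(w_n)+e)$ with $\|e\|\le0.6\,\hat G$. Since $h\ell\le1/L$, smoothness bounds the change in $F$ by $\frac{h\ell}2(\|e\|^2-G_n^2)$. Now use $\hat G^2\le G_n^2+\nu^2$. □

Sum the descent bound over all epochs, and use $G_i\le\frac32\hat G$ within each epoch. With (B.1)–(B.3), we obtain

$$\frac1T\sum_{i<T}G_i^2\lesssim\frac{\Delta}{hT}+\nu^2\lesssim\frac{\epsilon^2}{\iota^{11}}+\nu^2,\qquad \frac{hLA}T\sum_{i<T}G_i^2\lesssim\frac{\epsilon^2}{\iota^{19}}. \tag{B.7}$$

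### B.4. Most block averages have small gradients

The next lemma is deterministic and allows eigenvalues of either sign.

**Lemma 4.** *Let $q(u)=\langle g,u\rangle+\frac12\langle u,Hu\rangle$, with $H$ symmetric and $\|H\|\le L$. Let $s\ge\ell$, $u_0=0$ and $u_{i+1}=u_i-h(\nabla q(u_i)+z_i)$. There are matrices $P_i$, depending only on $H$, $h$ and $s$, such that*

$$q(u_s)\le-\frac{\|u_s\|^2}{4hs}+\Big\|\sum_{i<s}P_iz_i\Big\|^2$$

*and*

$$\max_i\|P_i\|^2\lesssim h^2L,\qquad\sum_i\|P_i\|^2\lesssim h\log(2s),\qquad\sum_i\|P_i\|\lesssim\sqrt{hs}.$$

**Proof.** Diagonalize $H$ and consider one coordinate, with eigenvalue $\lambda$. Put

$$x=1-h\lambda,\qquad Y=\sum_{j<s}x^j,\qquad\pi_i=\frac{x^{s-1-i}}Y,\qquad\bar z=\sum_{i<s}\pi_iz_i .$$

The recursion gives $u_s=-hY(g+\bar z)$. Eliminating $g$ and using $h\lambda Y=1-x^s$ yields the identity

$$q(u_s)=-Su_s^2-\bar zu_s,\qquad S=\frac{1+x^s}{2hY}\ge\frac1{2hs}.$$

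Hence $q(u_s)\le-\frac S2u_s^2+\bar z^2/(2S)$. Let $P_i$ act on this coordinate as $\pi_i/\sqrt{2S}$. The square of this number is

$$\frac{h\pi_ix^{s-1-i}}{1+x^s}\le h\pi_i .$$

The weights $\pi_i$ are monotone in $i$ and sum to one. So $\pi_i\le\max\{1/(i+1),1/(s-i)\}$ for every eigenvalue, which gives both bounds on sums.

The ratio of neighboring weights, in either order, is at least $1-hL$, and $(1-hL)^\ell\ge3/4$. Each $i$ therefore lies among $\ell$ consecutive indices of weight at least $\frac34\pi_i$. Thus $\pi_i\le2/\ell\lesssim hL$, which gives the bound on the maximum. □

Call a block that starts at $n$ and has average $\bar w$ *good* if

$$G_n\le LR,\qquad w_n,\dots,w_{n+W}\in\mathcal B(w_n,2R),\qquad\|\nabla F(\bar w)\|\le\epsilon/2 .$$

**Lemma 5.** *The number of blocks that are not good is $\lesssim M/\iota$.*

**Proof.** *Windows.* Split each block into windows of whole epochs as follows. Suppose a window starts at $n$.

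- If $G_n>LR$, the window is a single epoch and is called *active*.
- Otherwise it ends at the first epoch boundary where the distance from $w_n$ exceeds $R$, and is again called *active*. If the block has no such boundary, the window runs to the end of the block and is *inactive*.

A block has at most one inactive window. By Lemma 3 and (B.3), a window of the first kind lowers $F$ by at least $LR^2/64\ge\Phi$.

*Descent in a window of the second kind.* Let its length be $s\le W$. Each of its epochs starts in $\mathcal B(w_n,R)$, where the gradient norm is at most $2LR$. By Lemma 3, the whole window lies in $\mathcal B(w_n,2R)$, so $G_i\le3LR$ throughout.

Apply Lemma 4 to the second-order Taylor polynomial of $F-F(w_n)$ at $w_n$, indexing the matrices by round. By (B.6), $z_i=e_i+b_i+\zeta_i$, where the Taylor remainder satisfies $\|e_i\|\le2\rho R^2$. With all sums taken over the window,

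$$\begin{aligned}
\Big\|\sum P_ie_i\Big\|^2&\lesssim hW\rho^2R^4,\\
\Big\|\sum P_ib_i\Big\|^2&\lesssim hW(hL\sigma)^2+\iota h(hL\beta)^2\sum G_i^2,\\
\Big\|\sum P_i\zeta_i\Big\|^2&\lesssim\iota^2hV\sigma^2+\iota h^2LV\beta^2\sum G_i^2+\Phi/\iota .
\end{aligned}$$

The second line uses the Cauchy–Schwarz inequality. The third uses Lemma 1 with $U_*=\Phi/\iota^2$, applied for every fixed pair $(n,s)$. For a fixed pair, the matrices $P_i$ are known at round $n$. The ratio required in Lemma 1 is moderate because $G_i\le3LR$.

The Taylor error in the function value is $\lesssim\rho R^3\lesssim\Phi/\iota$. By (B.1) and (B.2), we conclude that

$$F(w_{n+s})-F(w_n)\le-\frac{\|w_{n+s}-w_n\|^2}{4hW}+\frac{C\Phi}\iota+C\iota h^2LA\sum G_i^2. \tag{B.8}$$

*Counting.* By (B.7), the last terms of (B.8), summed over all windows, are $\lesssim hT\epsilon^2\iota^{-18}\lesssim M\Phi/\iota$. If there are $N_{\rm act}$ active windows, telescoping gives

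$$\frac{N_{\rm act}\Phi}4\le\Delta+\frac{C(N_{\rm act}+M)\Phi}\iota .$$

Thus $N_{\rm act}\lesssim M/\iota$. Together with (B.7) and Markov's inequality, this shows that all but $\mathcal O(M/\iota)$ blocks consist of one inactive window and satisfy

$$\frac{hLA}W\sum G_i^2\le\iota^{-18}\epsilon^2. \tag{B.9}$$

*The average of such a block.* The first two conditions for a good block already hold. Taylor expansion at $w_n$ and (B.6) give

$$\|\nabla F(\bar w)\|\lesssim\rho R^2+\frac R{hW}+\frac1W\sum\|b_i\|+\frac1W\Big\|\sum\zeta_i\Big\| .$$

The first three terms are $\lesssim\epsilon/\iota$ by (B.1), (B.2) and (B.9). Since $1/W\le h\gamma\le hL$, the same bounds show that the squared scales of the $\zeta_i$ sum to $\lesssim W^2\epsilon^2\iota^{-11}$. Lemma 1 with $U_*=W^2\epsilon^2\iota^{-3}$ then shows that the last term is $\lesssim\epsilon/\iota$. So the block is good. □

### B.5. Escape from a saddle

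The probabilities in this section are not conditioned on the event used above.

Call a point $x$ *unstable* if $\lambda_{\min}(\nabla^2F(x))\le-\gamma/2$ and some $y\in\mathcal B(x,7R)$ has $\|\nabla F(y)\|\le\epsilon$. Fix such a point. Let $H=\nabla^2F(x)$, and let $e$ be a unit eigenvector for its smallest eigenvalue $-\lambda$, so that $\gamma/2\le\lambda\le L$. Define

$$\chi=\sqrt{\beta\rho(\beta\epsilon+\sigma)},\qquad|u|_*=\beta\|Hu\|+4\chi\|u\| .$$

Then $\chi\ge\beta\gamma$, and (4) gives

$$h(1+V)\chi^2\le\iota^{-11}\gamma. \tag{B.10}$$

The next lemma is an interpolation inequality of Landau–Kolmogorov type.

**Lemma 6.** *Every mini-batch loss $f$ satisfies $\|\nabla^2f(z)u\|\le|u|_*$ for all $z\in\mathcal B(x,8R)$ and all $u$.*

**Proof.** Let $\|u\|=1$ and $r>0$. Taylor's theorem and (3) give

$$\begin{aligned}
r\|\nabla^2f(y)u\|&\le\|\nabla f(y+ru)\|+\|\nabla f(y)\|+\tfrac12\rho r^2\\
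&\le\beta r\|\nabla^2F(y)u\|+2(\beta\epsilon+\sigma)+\beta\rho r^2 .
\end{aligned}$$

Taking $r=\chi/(\beta\rho)$ yields $\|\nabla^2f(y)u\|\le\beta\|\nabla^2F(y)u\|+3\chi$. Replacing $y$ by $z$ on the left and by $x$ on the right costs at most $(15+7\beta)\rho R\le\chi$. □

**Lemma 7.** *Run (B.4) from two fixed points $x_0,x_0'$ with the same clients, mini-batches and matrices $Z_k$. Suppose that $d_0=x_0-x_0'$ satisfies*

$$\|d_0\|\ge e^{-2\iota}R,\qquad|\langle e,d_0\rangle|\ge\|d_0\|/2 .$$

*Then both runs lie in $\mathcal B(x,7R)$ at all times $0,\dots,W$ with probability at most $(W+2)e^{-\iota}$.*

**Proof.** Stop all the processes below when either run leaves the ball. Inside the ball, $\|\nabla F\|\le\epsilon+14LR$. By (B.5) and (B.1), all local iterates then lie in $\mathcal B(x,8R)$.

*One round.* Let $d$ be the difference of the two global models. For a given client, let $d^\tau$ be the difference of the two local models. Then $d^{\tau+1}=d^\tau-\eta H_\tau d^\tau$, where $H_\tau$ is the mean of the mini-batch Hessian over the segment joining them. Lemma 6 and induction on $\tau$ give

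$$\|d^\tau-d\|\le2h|d|_*,\qquad\|H_\tau d^\tau\|\le2|d|_* .$$

Write the mean of $t^{-1}\sum_\tau H_\tau d^\tau$ over clients and mini-batches as $Hd+b$. Then $\|b\|\le3|d|_*$.

The matrix $H_\tau$ is within $8\rho R$ of the mini-batch Hessian at $x$, whose mean is $H$. By symmetry, $\langle z,H_\tau(d^\tau-d)\rangle=\langle H_\tau z,d^\tau-d\rangle$. Hence, for every $z$,

$$|\langle z,b\rangle|\le8\rho R\|z\|\|d\|+2h|z|_*|d|_* .$$

By Lemma 2, the next difference is $(I-hH)d-hb-h\zeta$, where $\zeta$ has scale $8\sqrt V|d|_*$.

*Normalization.* Let $d_i$ be the difference after $i$ rounds, and put

$$Q=\frac{I-hH}{1+h\lambda},\qquad y_i=\frac{d_i}{(1+h\lambda)^i\|d_0\|},\qquad\kappa_i=h|y_i|_*,\qquad E_i=\langle y_i,(I-Q)y_i\rangle .$$

We have $0\preceq I-Q\preceq2hLI$ and $Qe=e$. The recursion becomes $y_{i+1}=Qy_i+\tilde b_i+\tilde\zeta_i$, where $\tilde\zeta_i$ has scale $8\sqrt V\kappa_i$ and

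$$\|\tilde b_i\|\le3\kappa_i,\qquad|\langle z,\tilde b_i\rangle|\le8h\rho R\|z\|\|y_i\|+2h|z|_*\kappa_i. \tag{B.11}$$

Since $hH=(1+h\lambda)(I-Q)-h\lambda I$ and $\|(I-Q)y_i\|^2\le2hLE_i$,

$$\kappa_i^2\lesssim hL\beta^2E_i+h^2(\beta^2\lambda^2+\chi^2)\|y_i\|^2. \tag{B.12}$$

Expanding $\|y_i+(y_{i+1}-y_i)\|^2$ and using (B.11) gives

$$\|y_{i+1}\|^2\le\|y_i\|^2-E_i+16h\rho R\|y_i\|^2+31\kappa_i^2+2\langle y_i,\tilde\zeta_i\rangle+3\|\tilde\zeta_i\|^2. \tag{B.13}$$

*Growth.* Let $n_*=\lceil6\iota/(h\lambda)\rceil$, which is at most $W$. By (B.1) and (B.10),

$$n_*h\rho R\lesssim\iota^{-2},\qquad(1+V)n_*h^2(\beta^2\lambda^2+\chi^2)\lesssim\iota^{-10}. \tag{B.14}$$

Apply Lemma 1 to each $\tilde\zeta_i$ with $i<n_*$. Apply it also, with $U_*=\iota^{-10}$, to $\sum\langle y_i,\tilde\zeta_i\rangle$ and to $\sum\langle e,\tilde\zeta_i\rangle$. The total failure probability is at most $(W+2)e^{-\iota}$. Suppose that none of these bounds fails and that both runs stay in the ball.

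We claim that $\|y_i\|^2+\sum_{j<i}E_j\le2$ for all $i\le n_*$. This holds at $i=0$. If it holds up to some $i<n_*$, then $\sum_{j\le i}E_j\le3$. By (B.12) and (B.14),

$$(1+V)\sum_{j\le i}\kappa_j^2\lesssim\iota^{-10}.$$

Both scalar martingales are therefore $\lesssim\iota^{-4}$ in absolute value, and $\sum_{j\le i}\|\tilde\zeta_j\|^2\lesssim\iota^{-9}$. Summing (B.13) gives $\|y_{i+1}\|^2+\sum_{j\le i}E_j\le1+C\iota^{-2}$, which proves the claim.

Now take $z=e$ in (B.11), and use $|e|_*=\beta\lambda+4\chi$ and $2h|e|_*\kappa_j\le h^2|e|_*^2+\kappa_j^2$. Since $Qe=e$, the same estimates give $|\langle e,y_{n_*}-y_0\rangle|\lesssim\iota^{-2}$. Hence $\|y_{n_*}\|\ge1/4$, and

$$\|d_{n_*}\|\ge\tfrac14(1+h\lambda)^{n_*}\|d_0\|\ge\tfrac14e^{3\iota}e^{-2\iota}R>14R .$$

This is impossible for two points of $\mathcal B(x,7R)$. □

Put $s_*=\gamma R/(LT)$.

**Lemma 8.** *For each round $j$, the probability that all three of the following hold is at most $e^{-\iota/3}$:*

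1. *$w_j$ is unstable;*
2. *some participant in round $j$ has $\|\Delta w_k\|\ge s_*/(1+c)$;*
3. *$w_{j+1},\dots,w_{j+1+W}\in\mathcal B(w_j,7R)$.*

**Proof.** Generate round $j$ as in Algorithm 1, and the later rounds by (B.4). Condition on the past, on the participants of round $j$, and on their local updates. Suppose the first two conditions hold, and take $x=w_j$.

Choose a participant with the largest update, and condition also on the noise of all the others. Then $w_{j+1}=x'+ru$, where $x'$ is fixed, $u$ is the chosen client's noise direction, and

$$r\ge\frac{c\,s_*}{(1+c)N}\ge2e^{-\iota}R .$$

The last inequality holds because $(1+1/c)NLT/\gamma$ is moderate.

Let $\psi$ be the probability of the third condition when $u$ is uniform on the sphere. Under the filtered law, this probability is at most $\psi/p$.

Write a uniform $u$ as $e\sin\varphi+e^\perp\cos\varphi$. Here $e^\perp$ is a uniform unit vector orthogonal to $e$. The angle $\varphi\in[-\pi/2,\pi/2]$ is independent of $e^\perp$ and has density proportional to $\cos^{m-2}\varphi$. This density is at most $\sqrt m\cos^{m-2}\varphi$, because $\cos^{m-2}\varphi\ge1/2$ for $|\varphi|\le1/\sqrt m$.

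Draw two independent angles $\varphi,\varphi'$. Use the same $e^\perp$ and the same later randomness for the two resulting runs. By Jensen's inequality, both runs satisfy the third condition with probability at least $\psi^2$.

Since $m\ge2\iota$, the inequalities

$$|\varphi|\le\pi/3,\qquad|\varphi'|\le\pi/3,\qquad|\varphi-\varphi'|\ge e^{-\iota}$$

all hold except with probability $\lesssim\sqrt m\,e^{-\iota}$. With $\bar\varphi=(\varphi+\varphi')/2$, the two starting points differ by

$$2r\sin\frac{\varphi-\varphi'}2\,\big(e\cos\bar\varphi-e^\perp\sin\bar\varphi\big).$$

When the three inequalities hold, this vector satisfies the hypotheses of Lemma 7. Thus $\psi^2\lesssim(W+\sqrt m)e^{-\iota}$. Since $(W+\sqrt m)/p^2$ is moderate, $\psi/p\le e^{-\iota/3}$. □

### B.6. Completing the proof

With probability at least $1-CT^2e^{-\iota}-Te^{-\iota/3}\ge1-\delta$, Lemmas 3 and 5 hold and the event of Lemma 8 occurs for no $j<T$. Assume this from now on. Call round $j$ *large* if $\|w_{j+1}-w_j\|\ge s_*$. A large round satisfies the second condition of Lemma 8.

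Some round before the end of the first good block is large. Otherwise the average of that block would lie within $Ts_*=\gamma R/L$ of $w_0$. This would give $\|\nabla F(w_0)\|\le\epsilon/2+\gamma R\le\epsilon$, contrary to the hypothesis.

Take any later good block, starting at $n$, and let $j<n$ be the last large round before it. The models $w_{j+1},\dots,w_n$ lie within $Ts_*\le R$ of $w_n$. In particular, $G_{j+1}\le2LR$.

Apply Lemma 3 to the epoch containing round $j$. For this epoch, either $\hat G=\nu$ or $G_{j+1}\ge\hat G/2$. In both cases $\hat G\le4LR$, so $\|w_{j+1}-w_j\|\le4R$. Therefore $\mathcal B(w_j,7R)$ contains $w_{j+1},\dots,w_{n+W}$ and the block average $\bar w$.

The second and third conditions of Lemma 8 hold at round $j$, so $w_j$ is not unstable. Since $\|\nabla F(\bar w)\|\le\epsilon$, this forces $\lambda_{\min}(\nabla^2F(w_j))>-\gamma/2$. As $7\rho R\le\gamma/2$, the smallest Hessian eigenvalue is at least $-\gamma$ at $\bar w$ and at every model of the block.

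We have excluded at most $1+CM/\iota\le M/20$ blocks, which proves the first assertion. If $\sigma=0$, then $\nu=0$. By (B.7), at most $T/20$ models then have $G_i>\epsilon$, which proves the second. □

## Appendix C. Proof of Theorem 3

Let $n_0$ be the first round at which $w_n$ is an $\epsilon$-SOSP. By Theorem 2, $n_0\le T$ with probability at least $1-\delta$. Condition on the run up to this stopping time.

Since $\gamma<\mu$, we have $\nabla^2F(w_{n_0})\succeq\mu I$. With $r=\mu/(2\rho)$, the loss is $\frac\mu2$-strongly convex on $\mathcal B(w_{n_0},r)$. Its minimizer $w^*$ over this ball satisfies $\|w^*-w_{n_0}\|\le2\epsilon/\mu<r/2$. So $w^*$ is a strict local minimizer. On $U=\mathcal B(w^*,r/2)$, which contains $w_{n_0}$,

$$\frac\mu4\|w-w^*\|^2\le F(w)-F(w^*)\le\frac{\|\nabla F(w)\|^2}\mu .$$

Put $X_{n_0}=F(w_{n_0})-F(w^*)\le\epsilon^2/\mu$. While the run remains in $U$, define

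$$X_{n+1}=F(w_n)-F(w^*)+\langle\nabla F(w_n),w_{n+1}-w_n\rangle+\frac L2\|w_{n+1}-w_n\|^2 .$$

Smoothness gives $X_{n+1}\ge F(w_{n+1})-F(w^*)$. By (B.6) with $\sigma=0$, and by (B.1),

$$\mathbb E[X_{n+1}\mid\text{past}]\le F(w_n)-F(w^*)-h(1-ChLA)G_n^2\le\Big(1-\frac{h\mu}2\Big)X_n .$$

The point $w^+=w_n-\nabla F(w_n)/L$ lies in $U$, because $0\preceq\nabla^2F\preceq LI$ there. Completing the square gives

$$X_{n+1}\ge F(w^+)-F(w^*)+\frac L2\|w_{n+1}-w^+\|^2\ge\frac\mu8\|w_{n+1}-w^*\|^2 .$$

This bound holds even if $w_{n+1}\notin U$.

Hence $X_n(1-h\mu/2)^{-(n-n_0)}$, stopped at the first exit from $U$, is a nonnegative supermartingale. By Ville's inequality, it never exceeds $\epsilon^2/(\mu\delta)$ with probability at least $1-\delta$. On this event, up to and including any exit time,

$$\|w_n-w^*\|^2\le\frac{8\epsilon^2}{\mu^2\delta}\Big(1-\frac{h\mu}2\Big)^{n-n_0}\le\frac{\mu^2}{18\rho^2}<\Big(\frac r2\Big)^2 .$$

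So no exit occurs. The bound (7) follows from $n_0\le T$ and (4). □

## Appendix D. Proof of Theorem 4

(a) The derivative of $F$ in $z$ vanishes at $z=0$. The update and the noise in that coordinate are then both zero. Every model and every average therefore has $z=0$, where the Hessian has the eigenvalue $-1<-\sqrt\epsilon$.

(b) Every client has $\Delta w_k=-sw_n$, where $s=1-(1-\eta L)^t$. The noise vectors are independent and centered, so

$$\mathbb E\big[\|w_{n+1}\|^2\mid w_n\big]=\Big((1-s)^2+\frac{c^2s^2}K\Big)\|w_n\|^2 .$$

The minimum of this factor over $s$ is $1-1/(1+c^2/K)$. □
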